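\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{rem}{Remark}

\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\1{{\bf 1}}
\def\cH{{\cal H}}
\def\cG{{\cal G}}
\def\cT{{\cal T}}
\def\cS{{\cal S}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Nonlinear long memory conditional heteroscedasticity\\ without contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equations $r_t=\zeta_t\sigma_t$, $\sigma_t^2=Q^2\big(a+\sum_{j\ge1}b_jr_{t-j}\big)+\gamma\sigma_{t-1}^2$, $0\le\gamma<1$. The coefficients are fractional, for instance $b_j=\beta j^{d-1}$, $0<d<1/2$, and the innovations have a regular positive density, for instance Gaussian or Student. We prove that for every measurable $Q$ separated from zero there is at most one stationary law with finite variance, and that its remote past is trivial. Neither continuity of $Q$ nor smallness of $\beta$ is needed. If $Q^2(x)\le c_1^2+c_2^2x^2$ and $c_2^2\sum b_j^2<1-\gamma$, this law exists and is the limit of the process started from zero; the bound $1-\gamma$ cannot be increased. Under the same condition, for almost every value taken by the variance as $a$ varies, the centered partial sums of $r_t^2$ are not $O_p(n^H)$ for any $H<d+1/2$. An example shows that the solution need not be a function of the past innovations.
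\end{abstract}

\section{Introduction}

Grublyt\.e and \v Skarnulis \cite{GS}, following Doukhan et al.\ \cite{DGS}, studied the model
\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad \sigma_t^2=Q^2(a+X_t)+\gamma\sigma_{t-1}^2,\qquad X_t=\sum_{j=1}^\infty b_jr_{t-j},
\end{equation}
with standardized i.i.d.\ innovations $\zeta_t$ and $0\le\gamma<1$. It was designed to keep the long memory of the LARCH model \cite{GRS} while separating the volatility from zero. The case of main interest, used for estimation in \cite{GSS}, is therefore
\begin{equation}\label{frac}
\inf_x|Q(x)|>0,\qquad b_j=\beta j^{d-1},\quad 0<d<1/2.
\end{equation}
Put $B_2:=\sum_jb_j^2$. By (\cite{GS}, Thm.~4), a unique stationary $L^2$-solution exists if $Q$ is Lipschitz and
\begin{equation}\label{contr}
{\rm Lip}_Q^2\,B_2<1-\gamma .
\end{equation}
Long memory of $r_t^2$ is proved in \cite{DGS}, \cite{GS} for $Q^2(x)=c^2+x^2$. As far as we know, all uniqueness results for \eqref{model}--\eqref{frac} rest on a contraction condition like \eqref{contr}. This excludes threshold models and any $Q$ with a steep part.

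Without contraction it is not clear that \eqref{model} specifies a process. If $V=\E r_0^2$ and $X_0$ is treated as Gaussian, one gets $(1-\gamma)V=\E Q^2(a+\sqrt{B_2V}\xi)$, $\xi\sim N(0,1)$, and this equation may have many roots. A calm past could then sustain a calm regime, and a turbulent past a turbulent one. For finite memory such a phase transition is excluded by irreducibility, see e.g.\ \cite{SZ}. For chains with infinite memory it does occur, even with positive continuous transition probabilities \cite{BK}, \cite{BHS}. On a finite alphabet, uniqueness holds when the influence of the past beyond lag $n$ is square summable \cite{JO} or $o(n^{-1/2})$ \cite{JOP}. Berger et al.\ \cite{BCJO} reached $cn^{-1/2}$ with $c<2$ and conjectured that uniqueness can fail for large $c$. For stochastic Volterra equations with nondegenerate noise, Hamaguchi \cite{Ham1} obtained uniqueness by coupling when the kernel is exponentially damped; see also \cite{Ham2}. In \eqref{model}--\eqref{frac} the past acts as a drift of the critical order $n^{-1/2}$, and its size relative to the noise may be arbitrarily large.

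The present paper shows that there is nevertheless no phase transition with finite variance. Throughout, $Q$ is measurable and separated from zero, the $b_j$ are fractional, and $\zeta_0$ has a regular positive density; see (A1)--(A3) in Sec.~2. Theorem~\ref{uniq}, the main result, says that there is at most one stationary law with finite variance. Theorem~\ref{exist} shows that in the existence condition \eqref{contr} the Lipschitz constant can be replaced by the slope of a locally bounded $Q$ at infinity, and that this threshold is sharp. Sec.~2 ends with an example where the unique solution is not adapted to the innovations, so it is out of reach of the iteration in \cite{DGS}, \cite{GS}. Sec.~3 contains the main tool: two pasts which produce nearly the same \emph{variance} for a while produce almost contiguous futures. Sec.~4 and 5 prove the two theorems. Sec.~6 uses the same tool to prove long memory of $r_t^2$ for general $Q$, under the existence condition, as a lower bound valid for almost every attainable variance (Theorem~\ref{long}).

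Three ideas are borrowed. Hairer \cite{Hai} cancels the effect of a fractional past by a drift. The second moment bound for an average of log-correlated likelihood ratios is the one used for multiplicative chaos \cite{Kah}. The comparison of a logarithmic cost with the number of places where it can be paid goes back to Thouless \cite{Tho}, and survival of a coupling through geometric scales is used in \cite{JOP}, \cite{BCJO}. The new point is to make the cost per scale arbitrarily small, by coupling only the sums of returns over long blocks and by changing the comparison process at every scale.

\section{Stationary solution}

Let $\nabla$ denote the difference operator. The following is assumed everywhere.

\smallskip
\noi {\bf (A1)} $\E\zeta_0=0$, $\E\zeta_0^2=1$, and $\zeta_0$ has a continuous density $f>0$ such that, for some $\kappa$,
$$
\chi(u,w):=\int\frac{f(z-u)f(z-w)}{f(z)}\,dz\ \le\ e^{\kappa|uw|},\qquad u,w\in\R.
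$$

\noi {\bf (A2)} $Q$ is a Borel function, $q:=\inf_x|Q(x)|>0$, and $0\le\gamma<1$.

\smallskip
\noi {\bf (A3)} $b_1\ne0$. The coefficients of $\sum_{j\ge0}\pi_jz^j:=\big(\sum_{j\ge0}b_{j+1}z^j\big)^{-1}$ satisfy $\sum_j\pi_j=0$, and for some $0<d<1/2$ and all $j\ge1$,
$$
|\nabla^kb_j|\le Cj^{d-1-k}\quad(k=0,1,2),\qquad |\nabla^k\pi_j|\le Cj^{-d-1-k}\quad(k=0,1).
$$

\begin{rem}{\rm
For the normal law $\chi(u,w)=e^{uw}$. Condition (A1) also holds if $\log f$ is Lipschitz with some constant $c$, as for the standardized Student and Laplace laws. Indeed, let $|w|\le|u|$. Use $\chi\le e^{c|w|}$ when $|u|\ge1$, and $\chi-1\le(e^{c|u|}-1)(e^{c|w|}-1)$ otherwise.

Condition (A3) holds if $b_j\sim\beta j^{d-1}$, $\beta\neq0$, and $\{b_j/b_1\}$ is completely monotone. This covers \eqref{frac} and multiples of the coefficients of $(1-z)^{-d}-1$. In this case $\{-b_1\pi_j,\,j\ge1\}$ is completely monotone as well (\cite{Kal}, \cite{Horn}). Letting $z\uparrow1$ gives $\sum\pi_j=0$, and $z=1-1/n$ gives $\sum_{j\ge n}|\pi_j|\le Cn^{-d}$. The required bounds follow because the absolute differences of each order decrease.}
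\end{rem}

\begin{defn}
A weak solution of \eqref{model} is a process $\{r_t,t\in\Z\}$ with $\sup_t\E r_t^2<\infty$ such that, for each $t$, the series $X_t$ converges in $L^2$, $\sigma_t^2:=\sum_{k\ge0}\gamma^kQ^2(a+X_{t-k})$ is finite a.s., and $\zeta_t:=r_t/\sigma_t$ has density $f$ and is independent of $\cH_t:=\sigma(r_s,s<t)$.
\end{defn}

Every stationary $L^2$-solution in the sense of \cite{GS} is a weak solution. We only drop the requirement that $r_t$ be a function of $\zeta_s$, $s\le t$.

\begin{theo}\label{uniq}
Assume (A1)--(A3). Then all stationary weak solutions of \eqref{model} have the same law. For such a solution $\bigcap_t\cH_t$ is trivial; in particular, it is ergodic and mixing in the sense of ergodic theory.
\end{theo}

\begin{theo}\label{exist}
Assume (A1)--(A3).

\smallskip
\noi (i) Let
\begin{equation}\label{growth}
Q^2(x)\le c_1^2+c_2^2x^2\quad(x\in\R),\qquad c_2^2B_2<1-\gamma.
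\end{equation}
Then a stationary weak solution exists. If \eqref{model} is run with $r_t=\sigma_t=0$ for $t<-n$, the finite-dimensional distributions of $\{(r_t,\sigma_t)\}$ converge to those of this solution as $n\to\infty$.

\smallskip
\noi (ii) If $Q^2(x)\ge c_2^2x^2-c_1^2$ for all $x$ and $c_2^2B_2>1-\gamma$, there is no stationary weak solution.
\end{theo}

\begin{rem}{\rm
Let $Q$ be locally bounded and $|Q(x)/x|\to\lambda$ as $|x|\to\infty$. Then there is exactly one stationary law with finite variance if $\lambda^2B_2<1-\gamma$, and none if $\lambda^2B_2>1-\gamma$. For bounded $Q$ the size of $\beta$ is unrestricted. We do not treat existence in the boundary case, or solutions with infinite variance. Note also that the existence theorem of \cite{GS} needs no density, no lower bound on $|Q|$ and no regularity of $b_j$.}
\end{rem}

\noi{\bf Example: a solution which is not adapted.} Let $\gamma=0$, $\zeta_0\sim N(0,1)$ and $Q(x)=2+\sin(Nx)$. By the above theorems there is a unique stationary law. We claim that for large $N$ there is no stationary $L^2$-solution in the sense of \cite{GS}.

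Otherwise $\sigma_t=F(\zeta_{t-1},\zeta_{t-2},\dots)$. Define $\sigma_t'$ by replacing $\zeta_s$, $s<0$, with independent copies. Then $\Delta_t:=\sigma_t-\sigma'_t\to0$ in probability, by martingale convergence. Also $\Delta_0\ne0$ a.s., since $\sigma_0$ has no atoms. For $t\ge0$,
$$
\Delta_{t+1}=2\cos\big(m_t+Nb_1\zeta_t(\sigma_t+\sigma_t')/2\big)\sin\big(m'_t+Nb_1\zeta_t\Delta_t/2\big),
$$
where $m_t,m_t'$ depend on the joint past only. The density of $m+s\zeta_0$ modulo $\pi$ is at most $C(1+|s|^{-1})$, whence $\E|\sin(m+s\zeta_0)|^{-1/2}\le C(1+|s|^{-1/2})$. By the Cauchy--Schwarz inequality, for large $N$,
$$
\E\big[|\Delta_{t+1}|^{-1/4}\,\big|\,\mbox{past}\big]\le C\big(1+|Nb_1\Delta_t|^{-1/4}\big)\le C+\tfrac12|\Delta_t|^{-1/4}.
$$
Thus $\{1/\Delta_t\}$ is tight, a contradiction.

\section{Change of the past}

Write $\bar s:=s+1$, $\alpha:=1/2-d$ and $\Pi_s:=\sum_{i\le s}\pi_i=O(\bar s^{-d})$. Constants $C$ depend only on $f,q,\gamma,\{b_j\}$. Constants $K$ may depend on other fixed quantities, but not on time or on the scale $L$. The scale $L$ is always a power of $2$.

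A {\it state} is a pair $y=(g,v)$, where $g=(g_0,g_1,\dots)$ is a real sequence, called the drift, and $v\ge q^2$. Let $\P_y$ be the law of the path $(x_t,t\ge0)$ defined by
\begin{equation}\label{rec}
\sum_{i=0}^t\pi_ix_{t-i}=g_t+r_t,\quad r_t=\zeta_t\sigma_t,\quad \sigma_0^2=v,\quad\sigma_{t+1}^2=Q^2(a+x_t)+\gamma\sigma_t^2 .
\end{equation}
Given $y$, the path determines $r_t$ and $\sigma_t$. Conditionally on $\cH_\tau=\sigma(x_t,t<\tau)$, the path $(x_{\tau+s},s\ge0)$ has law $\P_{y^\tau}$, where $y^\tau=(g^\tau,\sigma_\tau^2)$ and
\begin{equation}\label{state}
g_s^\tau=g_{\tau+s}-\sum_{i=s+1}^{s+\tau}\pi_ix_{\tau+s-i}=\hat g^\tau_s+\sum_{j=1}^\tau c(s,j)r_{\tau-j}.
\end{equation}
Here we used $x_t=\sum_{i\le t}b_{i+1}(g_{t-i}+r_{t-i})$ and put
\begin{gather}
c(s,j):=-\sum_{m=1}^jb_m\pi_{s+j+1-m}=\sum_{i=0}^s\pi_ib_{s+j+1-i},\label{cdef}\\
\hat g_s^\tau:=g_{\tau+s}+\sum_{j=1}^\tau c(s,j)g_{\tau-j}.\nonumber
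\end{gather}
Thus $\hat g^\tau$ is the drift at time $\tau$ when all new returns vanish. We measure it by
$$
\|y\|_L:=L^\alpha\max\big\{\bar s^{\,d}|\hat g_s^\tau|:\ L/2<\tau\le L,\ 0\le s<3L\big\}.
$$

For a weak solution put $x_t:=X_{t+1}$. Then $r_t=\sum_{i\ge0}\pi_ix_{t-i}$, so we may identify the solution with the law of $\{x_t\}$, and the two meanings of $\cH_\tau$ agree. The future given $\cH_\tau$ again has law $\P_{y^\tau}$, now with
\begin{equation}\label{state2}
g_s^\tau=-\sum_{i>s}\pi_ix_{\tau+s-i}=\sum_{j\ge1}c(s,j)r_{\tau-j}.
\end{equation}
In particular, $y^\tau$ is the same function of the past for all weak solutions.

\begin{lem}\label{ker}
(i) For $s\ge0$, $j\ge1$,
$$
|c(s,j)|\le\frac{C(j/\bar s)^d}{\bar s+j},\qquad |c(s,j+1)-c(s,j)|\le\frac{C(j/\bar s)^d}{j(\bar s+j)} .
$$
(ii) For a stationary weak solution with variance $V$ we have $\E\|y^0\|_L\le CV^{1/2}$ and $\E(g^0_s)^2\le CV/\bar s$. The family $\{\bar s(g_s^0)^2\}$ is uniformly integrable.

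\smallskip
\noi (iii) If in \eqref{rec} $|g_t|\le R\,\bar t^{-1/2}$ for all $t$ and $\max_{m\le L}|\sum_{t<m}r_t|\le R_1L^{1/2}$, then $\|y^L\|_L\le C(R+R_1)$.
\end{lem}

\noi{\it Proof.} (i) For $j\le\bar s$ apply (A3) to the first sum in \eqref{cdef} and to its difference in $j$. For $j>\bar s$ write the second sum as
$$
\Pi_sb_{s+j+1}+\sum_{i\le s}\pi_i(b_{s+j+1-i}-b_{s+j+1})=O(\bar s^{-d}j^{d-1}+\bar s^{1-d}j^{d-2}),
$$
and repeat this with $\nabla b$ in place of $b$.

(ii) Here $\hat g_s^\tau=\sum_{m\ge1}c(s,\tau+m)r_{-m}$. Summation by parts gives
$$
\|y^0\|_L\le CL^\alpha\sum_{m\ge1}(L+m)^{d-2}|r_{-1}+\dots+r_{-m}|,
$$
and the first bound follows. The second follows from $\sum_jc^2(s,j)\le C/\bar s$. For the last claim, split $r_t$ into a bounded martingale difference and a martingale difference with small variance. The first contributes to $\bar s^{1/2}g^0_s$ a term bounded in $L^4$, and the second a term small in $L^2$.

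(iii) We have to bound $\hat g_s^{L+\tau}+\sum_{j=\tau+1}^{\tau+L}c(s,j)r_{L+\tau-j}$. Since $|c(s,j)|\le C\bar s^{-d}j^{d-1}$, the first term is at most $CR\bar s^{-d}L^{-\alpha}$ in absolute value. Summation by parts bounds the second by $CR_1\bar s^{-d}L^{-\alpha}$. \hfill$\Box$

\begin{lem}\label{change}
(i) For $A\in\cH_n$,
$$
\P_{g,v}(A)^2\le\exp\Big\{\kappa q^{-2}\sum_{t<n}(g_t-g_t')^2\Big\}\,\P_{g',v}(A).
$$
(ii) For any $\epsilon,K_0>0$ there is $K_\epsilon$ such that $\P_{g,v}(A)\le\epsilon+K_\epsilon\P_{g,v'}(A)$ for all $A$, all $g$ and $|v-v'|\le K_0$.
\end{lem}

\noi{\it Proof.} (i) Along a given path $\sigma_t$ does not depend on the drift. Hence the likelihood ratio on $\cH_n$ is
\begin{equation}\label{LR}
\frac{d\P_{g,v}}{d\P_{g',v}}=\prod_{t<n}\frac{f(\zeta'_t-(g_t-g'_t)/\sigma_t)}{f(\zeta_t')},
\end{equation}
where $\zeta'_t$ are the innovations for $(g',v)$. By (A1), its second moment is at most the stated exponential.

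(ii) Since $\int(f(z-u)-f(z))^2/f(z)\,dz=\chi(u,u)-1=O(u^2)$, the density $f$ has a weak derivative with $\int f'^2/f<\infty$. So $f$ is bounded, $\int|zf'(z)|dz<\infty$, and $\int|sf(sz)-f(z)|dz\le C|\log s|$.

Along a given path the two conditional variances differ by $\gamma^t|v-v'|$. Let $\tilde\P$ follow $\P_{g,v}$ for $n$ steps and use the transition densities of $\P_{g,v'}$ afterwards. Its total variation distance from $\P_{g,v}$ is at most $CK_0\gamma^n$, which is below $\epsilon/2$ for large $n$. Take $z$ with $n\P(|\zeta_0|>z)<\epsilon/2$. On $\{\max_{t<n}|\zeta_t|\le z\}$ the density $d\tilde\P/d\P_{g,v'}$ is bounded uniformly in $g,v,v'$, because $f$ is positive and continuous and the ratio of the volatilities stays in a compact subset of $(0,\infty)$. \hfill$\Box$

\medskip

For two typical pasts the exponent in Lemma~\ref{change}(i) is of order $\log n$. We now remove this divergence for pasts which produce the same variance.

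Fix a Skorokhod embedding of $f$, i.e.\ a stopping time $\theta$ of a Brownian motion $W$ such that $W(\theta)$ has density $f$ and $\E\theta=1$. Put
$$
\epsilon_\ell:=\inf_{z>0}\big\{z\ell^{-1/2}+2\E\theta\1(\theta>z)\big\},
$$
so that $\epsilon_\ell\to0$ as $\ell\to\infty$. Let $V,M,\delta>0$, let $\ell<L$ be a power of $2$, and $I_i:=[i\ell,(i+1)\ell)\cap\Z$. With $\tilde\sigma_t^2:=\sigma_t^2-\gamma^tv$ define
$$
D_L:=\sum_{0\le i<L/\ell}\Big|\sum_{t\in I_i}(\tilde\sigma_t^2\wedge M)-\ell V\Big|+\sum_{t=0}^L(\tilde\sigma_t^2-M)_+ .
$$
This is a function of $x_0,\dots,x_{L-1}$ which does not involve the state. Replacing $\tilde\sigma_t^2$ by $\sigma_t^2$ changes it by at most $v/(1-\gamma)$. We call $y$ {\it $L$-regular} if
$$
v\le\delta L\qquad\mbox{and}\qquad\P_y(D_L>\delta L)\le\delta .
$$

\begin{prop}\label{key}
For every $\eta\in(0,1)$ there is $\delta\in(0,\eta)$ with the following property. Fix $V,M,\ell$ with $M\epsilon_\ell\le\delta$. Along a sequence $L\to\infty$, let $y_L,y'_L$ be $L$-regular states with $\|y_L\|_L+\|y'_L\|_L$ bounded. Let $A_L\in\sigma(x_t,\,L\le t<3L)$ and $\P_{y'_L}(A_L)\to0$. Then
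\begin{equation}\label{keyeq}
\limsup\P_{y_L}\big(\P_{y_L}(A_L|\cH_L)>\rho\big)\le\eta\qquad\mbox{for every }\rho>0 .
\end{equation}
In particular, $\limsup\P_{y_L}(A_L)\le\eta$.
\end{prop}

\noi{\it Proof.} Primes refer to the process started from $y_L'$.

\smallskip
\noi{\it Step 1: coupling of block sums.} We build both processes from one Brownian motion $W$. Block $I_i$ starts at a stopping time $S_i$, with $S_0=0$. From $S_i$ on, the returns $r_t$, $t\in I_i$, are read off as successive increments of $W$, by applying the rule $\theta$ to $W$ rescaled by $\sigma_t$. This takes time $T_i=\sum_{t\in I_i}\sigma_t^2\theta_t$, where $(\zeta_t,\theta_t)$ are i.i.d.\ copies of $(W(\theta),\theta)$. The primed process does the same, also from $S_i$. Put $S_{i+1}:=S_i+T_i\vee T_i'$, and let $\cG_{i\ell}$ be the Brownian $\sigma$-field at $S_i$. For $\tau=i\ell$, the two futures given $\cG_\tau$ have laws $\P_{y^\tau}$ and $\P_{y'^\tau}$.

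The differences $\Delta_i:=\sum_{t\in I_i}(r_t-r_t')$ are the increments over $[S_i,S_{i+1}]$ of the continuous martingale
$$
N:=\int\sum_i\big(\1_{(S_i,S_i+T_i]}-\1_{(S_i,S_i+T'_i]}\big)\,dW .
$$
Its quadratic variation over this interval is $e_i:=|T_i-T_i'|$. We have
$$
|T_i-\ell V|\le\Big|\sum_{I_i}(\sigma_t^2\wedge M)-\ell V\Big|+\sum_{I_i}(\sigma_t^2-M)_+\theta_t+\Big|\sum_{I_i}(\sigma_t^2\wedge M)(\theta_t-1)\Big| .
$$
Truncation of $\theta_t$ shows that the last term has mean at most $M\ell\epsilon_\ell\le\delta\ell$. For the middle term we use that, by stopping, $\E[\sum\xi_t\theta_t;\,\sum\xi_t\le z]\le z$ for predictable $\xi_t\ge0$. The same is true with $|\zeta_t|$ in place of $\theta_t$. Let $\Omega_0:=\{D_L\vee D_L'\le\delta L\}$. Then $\P(\Omega_0^c)\le2\delta$ and
\begin{equation}\label{means}
\E\Big[\sum_{i<L/\ell}e_i;\Omega_0\Big]\le C\delta L,\qquad
\E\Big[\sum_{t<L}|r_t-r'_t|+\sum_{t\le L}(\sigma_t^2+\sigma_t'^2);\Omega_0\Big]\le KL .
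\end{equation}

\noi{\it Step 2: good times.} Let $\cT:=\ell\Z\cap(L/2,L]$ and $L_n:=2^{-n}L$. For $\tau=i\ell\in\cT$ and $n\ge0$ put
$$
J_n:=\{m\le i:\ L_n\le m\ell<2L_n\},\qquad U_n:=L_n^{-1/2}\max_J\Big|\sum_{m\in J}\Delta_{i-m}\Big|,
$$
where $J$ runs over subintervals of $J_n$, and $U_n=0$ if $J_n$ is empty. Consider the conditions
\begin{itemize}
\item[(a)] $\sum_{m=1}^ne_{i-m}\le\delta^{1/2}n\ell$ for all $n\le i$;
\item[(b)] $\sum_{j=1}^n|r_{\tau-j}-r'_{\tau-j}|\le K_0n$ for all $n\le\tau$, and $|\sigma_\tau^2-\sigma_\tau'^2|\le K_0$;
\item[(c)] $\sum_{m\le n}U_m^2\le\delta^{1/4}\bar n$ for all $n\ge0$.
\end{itemize}
By \eqref{means} and the Hardy--Littlewood weak maximal inequality, the probabilities that (a) and (b) fail, averaged over $\tau\in\cT$, are at most $C\delta^{1/2}$ and $2\delta+K/K_0$, respectively.

For (c), note that the groups of blocks $J_0,J_1,\dots$ come in chronological order. Follow $N$ during the group $J_n$, stopping it when its quadratic variation within the group reaches $2\delta^{1/2}L_n$. Let $L_n^{1/2}\tilde U_n$ be the oscillation of this stopped martingale. Under (a), $U_n\le\tilde U_n$ for all $n$. By the Burkholder inequality, $\E_n\tilde U_n^4\le C\delta$, where $\E_n$ is the conditional expectation at the start of the group. So the martingale $\sum_{m\le n}(\tilde U_m^2-\E_m\tilde U_m^2)/\bar m$ has variance at most $C\delta$. Doob's inequality and summation by parts give
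$$
\E\sup_n\bar n^{-1}\sum_{m\le n}\tilde U_m^2\le C\delta^{1/2}.
$$
Hence the probability that (a) holds and (c) fails is at most $C\delta^{1/4}$.

Let $G_\tau\in\cG_\tau$ be the event that (b) and (c) hold, and $Y:=|\cT|^{-1}\sum_{\tau\in\cT}\1_{G_\tau}$. Taking $\delta$ small and then $K_0$ large, we get
\begin{equation}\label{Y}
\E(1-Y)\le C\delta^{1/4}+K/K_0\le\eta .
\end{equation}

\noi{\it Step 3: the difference of the drifts.} We estimate $u_s^\tau:=g_s^\tau-g_s'^\tau$ on $G_\tau$ for $s<3L$, using \eqref{state}. The terms $\hat g,\hat g'$ contribute at most $K\bar s^{-1/2}(\bar s/L)^\alpha$. In the remaining sum replace $c(s,j)$ by $c(s,m\ell)$, where $m=\lceil j/\ell\rceil$. By Lemma~\ref{ker}(i), condition (b) and monotonicity of the weights, the error is at most
$$
C\ell\sum_{j\le\tau}\frac{j^{d-1}\bar s^{-d}}{\bar s+j}|r_{\tau-j}-r'_{\tau-j}|\le C\ell K_0\sum_{j\ge1}\frac{j^{d-1}\bar s^{-d}}{\bar s+j}\le\frac K{\bar s}.
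$$
Summation by parts gives, with $z=L_n/\bar s$,
$$
\Big|\sum_{m\in J_n}c(s,m\ell)\Delta_{i-m}\Big|\le C\bar s^{-1/2}\frac{z^{d+1/2}}{1+z}U_n\le C\bar s^{-1/2}\min(z,1/z)^\alpha U_n .
$$
Define $n(s)$ by $2L_{n(s)}<\bar s\le4L_{n(s)}$. We have shown that
$$
|u_s^\tau|\le\bar s^{-1/2}\omega_{n(s)},\qquad\omega_n:=C\sum_m2^{-\alpha|n-m|}U_m+K2^{-\alpha n}+KL_n^{-1/2}.
$$
For $n\le n(0)$, the Cauchy--Schwarz inequality and (c) yield
$$
\sum_{m\le n}\omega_m^2\le C\sum_m2^{-\alpha(m-n)_+}U_m^2+K\le C\delta^{1/4}n+K=:\Gamma_n .
$$
We may assume $\Gamma_{n+k}\le(1+k)\Gamma_n$. Therefore, on $G_\tau$ and for $0\le h\le L$,
$$
\sum_{s\ge h}(u_s^\tau)^2\le C\Gamma_{n(h)},\qquad\max_{s\ge h}|u^\tau_s|\le\Big(\frac{\Gamma_{n(h)}}{\bar h}\Big)^{1/2},\qquad\sum_{s<h}|u_s^\tau|\le C\big(\bar h\,\Gamma_{n(h)}\big)^{1/2}.
$$
Splitting the next sum at $s=h$, we obtain on $G_\tau\cap G_{\tau+h}$
\begin{equation}\label{cross}
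\kappa q^{-2}\sum_{s<3L-\tau-h}|u^\tau_{s+h}u_s^{\tau+h}|\le C\Gamma_{n(h)}\le\tfrac12\log(L/\bar h)+K,
\end{equation}
provided $\delta$ is small. This and \eqref{Y} fix $\delta$, independently of $V,M,\ell$.

\smallskip
\noi{\it Step 4: averaging over the time of the change.} Put
$$
Z_\tau:=\prod_{t=\tau}^{3L-1}\frac{f(\zeta_t'-u^\tau_{t-\tau}/\sigma_t')}{f(\zeta_t')},\qquad Z:=|\cT|^{-1}\sum_{\tau\in\cT}\1_{G_\tau}Z_\tau .
$$
Given $\cG_{\tau+h}$, the sequences $u^\tau,u^{\tau+h}$ are fixed and $\zeta'_t$, $t\ge\tau+h$, are i.i.d. Integrate these innovations in reverse order, using (A1) and \eqref{cross}. The remaining factors of $Z_\tau$ have product with mean one. This gives
$$
\E[Z_\tau Z_{\tau+h};\,G_\tau\cap G_{\tau+h}]\le K(L/\bar h)^{1/2},\qquad\mbox{and so}\qquad\E Z^2\le K .
$$
By \eqref{LR}, the weight $Z_\tau$ turns the conditional law of the primed future into $\P_{g^\tau,\sigma_\tau'^2}$. The unprimed future has law $\P_{g^\tau,\sigma_\tau^2}$, and $A_L$ involves only times $t\ge\tau$. Thus Lemma~\ref{change}(ii) and (b) imply, for every $\epsilon>0$,
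$$
\E[Y\1_{A_L}(x)]\le\epsilon+K_\epsilon\E[Z\1_{A_L}(x')]\le\epsilon+K_\epsilon\big(K\P_{y_L'}(A_L)\big)^{1/2}.
$$
Hence the left side tends to zero. As $Y$ is $\cG_L$-measurable, it equals $\E[Yp_L]$, where $p_L:=\P_{y_L}(A_L|\cH_L)$. Now \eqref{keyeq} follows from \eqref{Y} and $\1(p_L>\rho)\le1-Y+Yp_L/\rho$. \hfill$\Box$

\begin{rem}\label{choice}{\rm
Given $\eta$ and an ergodic stationary weak solution $\mu$, we always choose the parameters as follows. Let $V:=\E_\mu\sigma_0^2$ and
$$
\Psi_t:=\Big|k^{-1}\sum_{0\le j<k}(\sigma_{t+j}^2\wedge M)-V\Big|+(\sigma_t^2-M)_+ .
$$
Replacing $\sigma_t^2\wedge M$ by its moving average changes a block sum by at most $kM$. Therefore
\begin{equation}\label{DPsi}
D_L\le\sum_{t=0}^L\Psi_t+kML/\ell+v/(1-\gamma).
\end{equation}
By the mean ergodic theorem we can take $M$, then $k$, then $\ell$ so that $\E_\mu\Psi_0+kM/\ell<\delta^3$ and $M\epsilon_\ell\le\delta$. The ergodic theorem now gives $\mu(D_L>\delta L)\to0$, so $y^0$ is $L$-regular with probability tending to one. If $\mu(A_L)\to0$, Lemma~\ref{ker}(ii) then allows us to select suitable $y_L'$ among the values of $y^0$. Thus in Proposition~\ref{key} {\it the assumptions on $y'_L$ can be replaced by $\mu(A_L)\to0$.}}
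\end{rem}

\section{Uniqueness}

Let $\mu$ be an ergodic stationary weak solution. Let $\phi_t=\phi(x_{t-p},\dots,x_t)$ be a bounded function with $\E_\mu\phi_t=1$, and $\Phi_m:=\sum_{p\le t<m}\phi_t$. The next lemma says that a process with a different past can imitate $\mu$ up to time $n$ at a small polynomial cost. It is essential that the exponent does not depend on the size of the drift.

\begin{lem}\label{persist}
Let $y=(g,v)$ satisfy $R:=\sup_t\bar t^{1/2}|g_t|<\infty$. Then there is $K=K(y)<\infty$ such that
$$
\P_y\big(\min_{m\le n}\Phi_m\ge-K\big)\ge K^{-1}n^{-1/4},\qquad n\ge1 .
$$
\end{lem}

\noi{\it Proof.} Take $\eta=1/30$, so that $1-4\eta>2^{-1/4}$, and choose the parameters as in Remark~\ref{choice}. The set
$$
\Lambda_L:=\big\{D_L\le\delta L,\ \max_{m\le L}|\Phi_m-m|\le L/4\big\}\subset\R^L
$$
satisfies $\mu(\Lambda_L)\to1$. For the process started from $y$, let $F_L\in\cH_L$ be the event
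\begin{equation}\label{FL}
\max_{m\le L}\Big|\sum_{t<m}r_t\Big|\le R_1L^{1/2},\qquad\sigma_L^2\le\delta L,\qquad\P_{y^L}(\Lambda_L)\ge1-\delta,
\end{equation}
where $R_1$ is large in terms of $R$ and $V$. Let $\Lambda^+_L:=\{(x_L,\dots,x_{2L-1})\in\Lambda_L\}$.

First we show that for all large $L$,
\begin{equation}\label{step}
\P_y(F_{2L}\cap\Lambda_L^+\,|\,\cH_L)\ge1-4\eta\qquad\mbox{on }F_L .
\end{equation}
The event $\Lambda_L^+$ fails with conditional probability at most $\delta<\eta$. On $\Lambda_L^+$,
$$
\sigma_{2L}^2\le M+\delta L+\gamma^L\delta L\le2\delta L,\qquad\sum_{L\le t<2L}\sigma_t^2\le(V+C)L .
$$
By Kolmogorov's inequality for the stopped martingale, the probability that $\Lambda_L^+$ holds and the first condition of $F_{2L}$ fails is at most $(V+C)/((\sqrt2-1)R_1)^2\le\eta$. For the third condition, note that on $F_L$ the state $y^L$ is $L$-regular, and $\|y^L\|_L\le C(R+R_1)$ by Lemma~\ref{ker}(iii). Apply Proposition~\ref{key} and Remark~\ref{choice} to this state, with $\rho=\delta$ and $A_L=\{(x_L,\dots,x_{3L-1})\notin\Lambda_{2L}\}$. The conclusion is uniform over such states, since it holds along every sequence of them. So for large $L$ the third condition fails with probability at most $2\eta$. This proves \eqref{step}.

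Next we show that $\P_y(F_L)>0$ for all large $L$. Draw a path from $\mu$, with its own initial state $y'=(g',v')$ and returns $r'_t$, and substitute this path in \eqref{rec} with the state $y$. Then
$$
r_t=r_t'+g_t'-g_t,\qquad g_s^L-g_s'^L=g_{L+s}-g'_{L+s},\qquad\sigma_L^2-\sigma_L'^2=\gamma^L(v-v').
$$
By Lemma~\ref{ker}(ii), the maximum in \eqref{FL} has mean at most $C(R+V^{1/2})L^{1/2}$, so the first condition holds with probability at least $1/2$. The second holds with probability tending to one. Moreover, $\sum_{s<L}(g^L_s-g_s'^L)^2$ has bounded mean and $\P_{y'^L}(\Lambda_L^c)\to0$ in probability. Hence $\P_{y^L}(\Lambda_L^c)\to0$ in probability, by Lemma~\ref{change}. So the set $F_L\subset\R^L$ has positive $\mu$-measure. Under both $\mu$ and $\P_y$ the vector $(x_0,\dots,x_{L-1})$ has a positive density, and therefore $\P_y(F_L)>0$.

Fix a large $L_*$. By \eqref{step}, the events $\Lambda_L^+$, $L=L_*,2L_*,\dots,2^{j-1}L_*$, all occur with probability at least $\P_y(F_{L_*})2^{-j/4}$. In that case, summing over the windows gives $\Phi_m\ge m/2-K(1+\log m)$ for $1\le m\le2^jL_*$. The right side is bounded below, and the lemma follows. \hfill$\Box$

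\medskip

\noi{\it Proof of Theorem \ref{uniq}.} Almost every ergodic component of a stationary weak solution is a weak solution. Indeed, invariant events belong to every $\cH_t$ up to null sets, so conditioning on them does not change the law of $\zeta_t$ given $\cH_t$. Almost every component has finite variance. The series $X_t$ then converges in $L^2$ under it, and has the same sum because a subsequence of its partial sums converges a.s.

So it suffices to exclude two different ergodic solutions $\mu,\nu$. Given such a pair, choose $\phi$ with $\E_\mu\phi_t=1$ and $\E_\nu\phi_t=-1$. Consider the event
$$
\Xi_n:=\Big\{\min_{m\le n}\sum_{0\le t<m}\phi_t\ge-K_1\Big\}\cap\Big\{\sum_{-m\le t<0}\phi_t\le K_1-m/2\ \mbox{ for all }m\ge1\Big\}.
$$
If $\Xi_n$ and its shift by $m\le n$ both occur, then $m\le4K_1$. Thus at most $4K_1+1$ of any $n$ consecutive shifts occur, and by stationarity
\begin{equation}\label{upper}
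\nu(\Xi_n)\le(4K_1+1)/n .
\end{equation}

Let $y=(g,v)$ be the state of $\nu$ at time $0$, and $g^R_t:=g_t\1(|g_t|\le R\,\bar t^{-1/2})$. By the uniform integrability in Lemma~\ref{ker}(ii), $\sup_t\bar t\,\E(g_t-g_t^R)^2\to0$ as $R\to\infty$. We can therefore fix $R$ so that for each $n$, with probability at least $0.9$,
$$
\kappa q^{-2}\sum_{t<n}(g_t-g_t^R)^2\le\tfrac14(1+\log n).
$$
Next fix $K$ so that, with probability at least $0.9$, the conclusion of Lemma~\ref{persist} holds for $(g^R,v)$ with this $K$. Finally fix $K_1\ge K+p\sup|\phi|$ so that the second event in $\Xi_n$, which belongs to $\cH_0$, has probability at least $0.9$. This is possible by the ergodic theorem. On the intersection of these three events, Lemma~\ref{change}(i) gives
$$
\nu(\Xi_n|\cH_0)\ge\P_y\big(\min_{m\le n}\Phi_m\ge-K\big)\ge(K^{-1}n^{-1/4})^2(en)^{-1/4}.
$$
So $\inf_nn^{3/4}\nu(\Xi_n)>0$, which contradicts \eqref{upper}. Thus the stationary law $\mu$ is unique and ergodic.

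Suppose now that $A\in\bigcap_t\cH_t$ and $0<\mu(A)<1$. Approximate $A$ by events in $\sigma(x_t,-L\le t<L)$ and shift by $2L$. We get $A_L\in\sigma(x_t,L\le t<3L)$ and shifts $A^L$ of $A$ with $\mu(A_L\triangle A^L)\to0$. Since $A^L\in\cH_0$, we have $\E|\P_{y^0}(A_L)-\1_{A^L}|\to0$. By Remark~\ref{choice} and Lemma~\ref{ker}(ii), there are $L$-regular states $y_L,y_L'$ with bounded $\|\cdot\|_L$ such that $\P_{y_L}(A_L)\to1$ and $\P_{y_L'}(A_L)\to0$. This contradicts Proposition~\ref{key}. \hfill$\Box$

\section{Existence}

\begin{lem}\label{compact}
Assume \eqref{growth} and let $a_n\to a$. For each $n$, consider with intercept $a_n$ either a stationary weak solution or the process started from zero at time $-N_n$. Here $N_n$ is independent of the innovations and $N_n\to\infty$ in probability. Then the variables $\sigma_t^2$ are uniformly integrable in $n$ and $t$. The laws of $\{(r_t,\sigma_t,X_t)\}$ are tight, and every limit is a weak solution with intercept $a$.
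\end{lem}

\noi{\it Proof.} By induction or by stationarity,
$$
\E\sigma_t^2\le(c_1^2+c_2^2a_n^2)/(1-\gamma-c_2^2B_2),
$$
which gives tightness. Let $\varrho(M):=\sup_{n,t}\E\sigma_t^2\1(\sigma_t^2>M)$. Write $X_t=X_t'+X_t''$, where $X'_t$ collects the terms with $\sigma^2_{t-j}\le M$. Then $\E X_t''^2\le B_2\varrho(M)$, and the $X_t'^2$ are uniformly integrable as in Lemma~\ref{ker}(ii). Integrate the bound
$$
\sigma_t^2\le\sum_{k\ge0}\gamma^k\big(c_1^2+c_2^2(a_n+X_{t-k})^2\big)
$$
over events whose probability tends to zero. This gives $\varrho(\infty)\le c_2^2B_2\varrho(M)/(1-\gamma)$ for every $M$, whence $\varrho(\infty)=0$.

The relation $r_t=\zeta_t\sigma_t$, the independence of $\zeta_t$ from the past, and the bound $\E(X_t-\sum_{j\le J}b_jr_{t-j})^2\le K\sum_{j>J}b_j^2$ all pass to the limit. After the starting time, $X_t$ has a density bounded by $\sup f/(q|b_1|)$. By Lusin's theorem, $Q$ can thus be replaced by a continuous function outside an event of arbitrarily small probability, uniformly in large $n$ and in the limit. So $\sigma_t^2=Q^2(a+X_t)+\gamma\sigma_{t-1}^2$ holds in the limit. It can be iterated because $\E\sigma_t^2$ is bounded. \hfill$\Box$

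\medskip

\noi{\it Proof of Theorem \ref{exist}.} (i) Apply Lemma~\ref{compact} with $a_n=a$ and $N_n$ uniform on $\{0,\dots,n\}$. Every limit is stationary, so a stationary solution $\mu$ exists. By Theorem~\ref{uniq} the whole sequence converges to $\mu$.

The zero initial condition is the state $y_*=(0,Q^2(a))$, and $\|y_*\|_L=0$. By the above and uniform integrability, $L^{-1}\sum_{t\le L}\E_{y_*}\Psi_t\to\E_\mu\Psi_0$. Hence \eqref{DPsi} shows that $y_*$ is $L$-regular for large $L$. Since $\eta$ is arbitrary, Proposition~\ref{key} and Remark~\ref{choice} give
\begin{equation}\label{contig}
A_L\in\sigma(x_t,L\le t<3L),\quad\mu(A_L)\to0\quad\Longrightarrow\quad\P_{y_*}(A_L)\to0 .
\end{equation}

Now let $\nu$ be a limit of the processes started at $-n$, along a subsequence. We claim that $\nu\ll\mu$. If not, there is a compact $F\subset\R^\Z$ with $\mu(F)=0<\nu(F)$. Take open cylinder sets $O_m\downarrow F$. For each $m$, the portmanteau theorem provides arbitrarily large $n$ with $\P_{y_*}(x_{n+\cdot}\in O_m)\ge\nu(F)/2$. For such $n$, large enough, and $5L/4\le n<5L/2$, this event depends only on the times in $[L,3L)$. Its $\mu$-probability is $\mu(O_m)\to0$, contrary to \eqref{contig}.

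For a cylinder set $A$ and large $m$, $\nu(A|\cH_{-m})$ and $\mu(A|\cH_{-m})$ are the same function of the past, see \eqref{state2}. By Theorem~\ref{uniq} this function tends to $\mu(A)$ $\mu$-a.s., and hence $\nu$-a.s. Therefore $\nu=\mu$.

\smallskip
(ii) Suppose that a stationary weak solution exists, and put $m_t:=\E[\sigma_t^2|\cH_0]$. Then
$$
m_t\ge\gamma m_{t-1}+c_2^2\sum_{j=1}^tb_j^2m_{t-j}-c_1^2,\qquad t\ge1 .
$$
Choose $z\in(0,1)$ with $\gamma z+c_2^2\sum_jb_j^2z^j=1$. The series $\sum_tm_tz^t$ has finite mean. Multiplying by $z^t$ and summing, we obtain $\sigma_0^2\le c_1^2z/(1-z)$ a.s. This is impossible, because $X_0$ has a positive density on $\R$. \hfill$\Box$

\section{Long memory}

Under \eqref{growth}, each intercept $a$ determines one stationary law $\mu_a$. Let $V(a)$ be the variance of $r_0$ under $\mu_a$. For $Q^2(x)=c^2+x^2$ we have $V(a)=(c^2+a^2)/(1-\gamma-B_2)$. In that case (\cite{GS}, Thm.~6) shows, given a fourth moment, that the sums of $r_t^2$ fluctuate on the scale $n^{d+1/2}$ unless $a=0$, which is the critical point of $V$. For general $Q$ we prove a lower bound of the same kind, with an exceptional set as in Sard's theorem.

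\begin{theo}\label{long}
Assume (A1)--(A3) and \eqref{growth}. Let $\cS$ be the set of $a$ such that, under $\mu_a$,
\begin{equation}\label{short}
\sum_{t=1}^n(r_t^2-V(a))=O_p(n^H)\qquad\mbox{for some }H<d+1/2 .
\end{equation}
Then $V$ is continuous and $V(\cS)$ has Lebesgue measure zero.
\end{theo}

\begin{rem}{\rm
If $a\notin\cS$ and $\E r_0^4<\infty$, then ${\rm cov}(r_0^2,r_t^2)$ is not absolutely summable, and is not $O(t^{2d'-1})$ for any $d'<d$. The theorem has content whenever $V$ is not constant. This is so if $|Q(x)|\to\infty$ as $|x|\to\infty$, or if $Q^2$ has different limits at $\pm\infty$: for constant $V$ the laws of $X_0$ are tight, and we may let $a\to\pm\infty$ in $(1-\gamma)V=\E Q^2(a+X_0)$. We do not obtain exact asymptotics of the covariance or a limit law.}
\end{rem}

\noi{\it Proof of Theorem \ref{long}.} By Lemma~\ref{compact} and Theorem~\ref{uniq}, $V(a)$ is continuous. So is $\E_{\mu_a}\Psi_0$, when the parameters in $\Psi_0$ are held fixed.

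For rational $H<d+1/2$ and an integer $K_1$, let $\cS_{H,K_1}$ consist of those $a\in\cS$ for which
$$
\mu_a\Big(\Big|\sum_{t=1}^n(r_t^2-V(a))\Big|>K_1n^H\Big)\le1/8\qquad\mbox{for all }n .
$$
These countably many sets cover $\cS$. A function whose derivative relative to a set vanishes at all non-isolated points of that set maps it onto a null set. So it suffices to prove that
\begin{equation}\label{flat}
V(a+h)-V(a)=o(h)\qquad\mbox{for }a\in\cS_{H,K_1},\quad a+h\in\cS_{H,K_1},\quad h\to0 .
\end{equation}
Choose $L=L(h)$ with $1\le|h|L^\alpha<2$. If \eqref{flat} fails, then $|V(a+h)-V(a)|\ge2\epsilon L^{-\alpha}$ along a sequence $h\to0$, for some $\epsilon>0$.

Let $\mu^h$ be the law of the path $x_t=X_{t+1}+h$, where $X$ comes from $\mu_{a+h}$. This path satisfies \eqref{rec} with intercept $a$ and with unchanged $r_t,\sigma_t$, if $h\Pi_s$ is added to each drift $g_s^\tau$. This also adds $h\Pi_s$ to $\hat g_s^\tau$. Since $|h\Pi_s|\le CL^{-\alpha}\bar s^{-d}$, Lemma~\ref{ker}(ii) gives under both $\mu_a$ and $\mu^h$
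\begin{equation}\label{shifted}
\E\|y^0\|_L\le K,\qquad\E(g_s^L)^2\le K/\bar s\quad(s<L).
\end{equation}
Put $w_s:=\sum_{i\le s}\pi_ix_{L+s-i}=r_{L+s}+g_s^L$ and
$$
A_L:=\Big\{\Big|\sum_{s<L}(w_s^2-V(a))\Big|>\epsilon L^{d+1/2}\Big\}\in\sigma(x_t,\,L\le t<2L).
$$
By \eqref{shifted}, $\E\sum_{s<L}|w_s^2-r_{L+s}^2|\le KL^{1/2}$ under both laws. It follows that
$$
\mu_a(A_L)\to0,\qquad\liminf\mu^h(A_L)\ge7/8 .
$$

Now take $\eta=1/4$ and the parameters of Remark~\ref{choice} for $\mu_a$. By \eqref{DPsi} and the continuity noted above, $\E_{\mu^h}D_L\le\delta^3L$ for small $h$. By Markov's inequality and \eqref{shifted}, with $\mu^h$-probability at least $1-2\eta$ the state $y^0$ is $L$-regular and $\|y^0\|_L\le K/\eta$. Proposition~\ref{key} then gives $\limsup\mu^h(A_L)\le3\eta<7/8$. This contradiction proves \eqref{flat} and the theorem. \hfill$\Box$

\end{document}
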